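# Multi-stage stochastic lot-sizing with moving-average prices is PSPACE-complete under Wagner-Whitin costs

Claude

*Autonomous unpublished manuscript*

**Abstract** Lot-sizing under cost uncertainty is easy once its scenario tree is written out, but a multi-stage tree is exponentially large. In this paper, we ask whether the tree can be bypassed. We consider one uncapacitated item with unit demand, constant setup, holding, and backlogging costs, and a random price that satisfies the Wagner-Whitin condition in every scenario. If the price is given as a time-varying moving average of independent Bernoulli shocks, we prove that the $T$-period problem is PSPACE-complete. Even with polynomially bounded data, it is PSPACE-hard to find the optimal cost, or a first lot size, to relative cost accuracy $T^{-2}$. If a general price process is instead accessed scenario by scenario, this accuracy requires $2^{T^{\Omega(1)}}$ scenarios in the worst case. Finally, we show that coarser accuracy is much cheaper. For deterministic demands and polynomially bounded nonnegative random costs, with setup costs that do not increase in conditional expectation, a simulator yields a policy of expected cost at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon$ in quasi-polynomial time for each fixed $\varepsilon$.

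**Keywords** Lot-sizing · Stochastic programming · Wagner-Whitin costs · Computational complexity · Approximation scheme

## 1 Introduction

In the single-item uncapacitated lot-sizing problem (Wagner and Whitin 1958), a planner meets known demands over $T$ periods and trades setup costs against production and holding costs. Costs are often less predictable than demand, because they move with supplier promotions, interest rates, and exchange rates. Zhou and Guan (2013) modeled this situation with two stages, so that all remaining costs become known after one given period. They formulated a stochastic Wagner-Whitin condition, proposed an extended linear formulation on the scenario tree, and named the multi-stage setting as the next step.

The multi-stage setting raises a new difficulty. When news arrives in every period, a price model with a short description generates exponentially many scenarios, and even an integral formulation on the tree is too large to use. We therefore study whether deterministic demand and Wagner-Whitin costs allow the problem to be solved without enumerating the tree. We first review the related work.

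For the deterministic problem, Wagner-Whitin costs give a linear-time algorithm (Wagelmans et al. 1992) and compact integral formulations (Pochet and Wolsey 1994). For the stochastic problem, the algorithms of Guan and Miller (2008) and Jiang and Guan (2011) and the formulations of Zhao and Guan (2014) are polynomial in the size of the tree. Markov prices can be handled by dynamic programming when there are few price states (Kalymon 1971). For random demand, Halman et al. (2009) proved #P-hardness and gave a fully polynomial approximation scheme under independence and convex costs. Levi and Shi (2013) gave a 3-approximation with setup costs and correlated demands.

For general stochastic programs, two-stage problems are #P-hard (Dyer and Stougie 2006; Hanasusanto et al. 2016; Buchheim 2026). Dyer and Stougie also proved PSPACE-hardness for multi-stage problems in which the distributions depend on the decisions. Shapiro and Nemirovski (2005) argued that the sample sizes needed for multi-stage programs grow exponentially with the number of stages. At fixed accuracy, simulation methods polynomial in the horizon exist for optimal stopping (Chen and Goldberg 2018) and for classes of convex programs (Zhang and Jaillet 2025). We know of no earlier PSPACE-hardness result or superpolynomial scenario lower bound for uncapacitated lot-sizing with deterministic demand.

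In this paper, we prove both for the discrete economic order quantity model with a fluctuating price. All other data are constant, and the whole price range is at most one period's holding cost, so speculation never pays. First, with moving-average prices the problem is PSPACE-complete and has no fully polynomial approximation scheme unless P = PSPACE (Theorem 1). Second, for general price processes, every method of relative accuracy $T^{-2}$ must inspect $2^{T^{\Omega(1)}}$ scenarios in the worst case (Theorem 2). This bound is unconditional and covers adaptive sampling and scenario reduction. As a complement, we give a quasi-polynomial approximation scheme for polynomially bounded costs that satisfy the setup-cost part of Zhou and Guan's condition (Theorem 3).

The main contribution is a reduction showing that one inventory level can follow an arbitrary layered graph. This may look impossible, since Wagner-Whitin costs have a Monge structure in which a later order never needs to run out earlier. However, a later order is placed with more information. We use rare price shocks to give each ordering period its own forecast, which removes the Monge restriction. The graphs come from the interactive proofs of Lund et al. (1992), Shamir (1992), and Shen (1992). The scenario bound also uses an argument of Juma et al. (2009); see also Aaronson and Wigderson (2009).

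Section 2 states the model and the form of optimal policies. Section 3 gives the reduction, and Sect. 4 derives the lower bounds. Section 5 presents the approximation scheme, and Sect. 6 concludes. The graphs are constructed in the Appendix.

## 2 Mathematical formulation

We work on a finite scenario tree with $T\ge2$ periods whose root is in period 1. Table 1 lists the notation. All costs are nonnegative, and the costs of period $t$ are known when its decision is made.

**Table 1** Notation for multi-stage lot-sizing under cost uncertainty

| Notation | Meaning |
|---|---|
| $\mathcal F_t,\ E_t$ | Information in period $t$, and conditional expectation given it |
| $d_t,\ D_t$ | Deterministic demand, and $D_t=d_1+\dots+d_t$ with $D_0=0$ |
| $\alpha_t,\ \beta_t$ | Unit price and setup cost, with $\alpha_{T+1}=\beta_{T+1}=0$ |
| $h_t,\ b_t$ | Unit holding and backlogging costs |
| $X_t$ | Cumulative production, with $X_0=0$ |

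A *policy* is a nondecreasing process $X$ in which each $X_t$ is $\mathcal F_t$-measurable. Its cost is

$$
C(X)=\sum_{t=1}^T\Big[\alpha_t(X_t-X_{t-1})+\beta_t\mathbf 1\{X_t>X_{t-1}\}+h_t(X_t-D_t)^++b_t(D_t-X_t)^+\Big].
$$

We let $\mathrm{OPT}$ be the infimum of $E\,C(X)$ over all policies, and $Q(x)$ the infimum over policies with first lot size $X_1=x$. The following is the multi-stage form of Definition 1 in Zhou and Guan (2013).

**Definition 1** An instance has *Wagner-Whitin costs* if, for all $t$,

$$\alpha_t+h_t\ge E_t\alpha_{t+1},\qquad b_t+E_t\alpha_{t+1}\ge\alpha_t,\tag{1}$$

$$\beta_t\ge E_t\beta_{t+1}.\tag{2}$$

Our lower bounds hold for a much smaller class.

**Definition 2** An instance is *price-only* if $d_t=1$, the costs $\beta,h,b$ are constants with $b\ge\beta+h$, and $0\le\alpha_t\le h$ in every scenario. It has *moving-average prices* if

$$\alpha_t=\mu_t+\sum_{s\le t}\mu_{ts}\xi_s,$$

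where $\xi_1=0$ and $\xi_2,\dots,\xi_T$ are independent Bernoulli variables, with $\xi_t$ observed in period $t$. In that case the input consists of $\beta,h,b$, the coefficients, and the success probabilities, all rational.

A price-only instance satisfies (1) and (2) in every scenario, without taking expectations. In such an instance, we call a policy *normal* if it is integral, satisfies $t\le X_t\le T$, and produces in period $t$ only when $X_{t-1}=t-1$. The size of a lot then fixes the next production period.

**Proposition 1** *Let $U$ be uniform on $(0,1]$. For a policy $X$, put*

$$X^U_t=\sum_u d_u\mathbf 1\{X_t\ge D_{u-1}+Ud_u\}.$$

(a) *Each $X^U$ is a policy with values in $\{D_0,\dots,D_T\}$, and the average of $C(X^U)$ over $U$ is at most $C(X)$. In particular, a policy with such values attains $\mathrm{OPT}$.*

(b) *In a price-only instance, a policy $X$ with values in $\{0,\dots,T\}$ can be replaced by a normal policy with first lot size $\max\{X_1,1\}$ and no larger cost.*

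*Proof* (a) Replacing $X$ by $\min\{X,D_T\}$ does not increase the cost. The value $X_t^U$ rounds $\min\{X_t,D_T\}$ to a neighboring cumulative demand and preserves its mean. The holding and backlogging costs are linear between neighboring cumulative demands, and $X^U$ increases only when $X$ does.

(b) The production cost equals $\sum_t(\alpha_t-\alpha_{t+1})X_t$, where $|\alpha_t-\alpha_{t+1}|\le h$. First, put $X'_t=\max\{X_t,t\}$. This saves at least $(b-h)(t-X_t)^+$ in the terms of period $t$ other than the setup. It creates a setup in period $t$ only if $t-X_t\ge1$. Since $b-h\ge\beta$, the cost does not increase.

Second, put $X''_0=0$, and let $X''_t=X'_t$ if $X''_{t-1}=t-1$ and $X''_t=X''_{t-1}$ otherwise. Then $t\le X''_t\le X'_t$, and $X''$ is normal. Every value of $X''$ is a value of $X'$, so the number of setups does not increase. The remaining cost is linear in cumulative production, with coefficients $h+\alpha_t-\alpha_{t+1}\ge0$. □

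In the two-stage model, part (a) leaves at most $T+1$ production levels at the branching period. The expected recourse cost of each can be estimated by solving sampled deterministic problems. For polynomially bounded data, polynomially many scenarios therefore give inverse-polynomial accuracy. We now show that this fails with many stages.

## 3 Reduction from a routing game

**Definition 3** A *routing game* has $m\ge2$ layers. Layer $j$ has nodes $0,\dots,n_j-1$, where $n_1=2$ and $n_j\le n$. Let $\omega_1,\dots,\omega_m$ be independent fair bits. A traveler starts at node $i_1$ and chooses each $i_{j+1}$ as a function of $\omega_1,\dots,\omega_j$. The traveler pays

$$\sum_{j<m}a_j(i_j,i_{j+1})+\sum_{j\le m}c_j(i_j).$$

The arc costs $a_j(i,i')\in\{0,1\}$ are deterministic, and the node costs $c_j(i)\in\{0,1\}$ are functions of $\omega_1,\dots,\omega_j$. We let $\nu(i)$ be the minimum expected payment when $i_1=i$. The game is *affine* if each node cost has the form $0$, $1$, $\omega_k$, or $1-\omega_k$.

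We turn a routing game into a price-only instance with the parameters

$$p=\frac1{300m^2n^2},\qquad M=\frac{4n}{p},\qquad B=2mM+1,\qquad h=\frac1{100(m+1)n^2},$$

$$L=\frac{8B}{h},\qquad T=(m+1)L,\qquad \beta=\frac{hL^2}{2},\qquad b=\beta+h.$$

Thus $L$ is the economic order quantity. It is an integer larger than $4n$, and $T=O(m^5n^5)$.

Node $i$ of layer $j$ is represented by period $t_j(i)=jL+1+i$. We call these $n_j$ periods *window* $j$. The shocks are independent and of two kinds:

1. In period $jL$, for $1\le j\le m$, the shock is the fair bit $\omega_j$.
2. In period $t_j(k)$, for $j<m$ and $1\le k<n_j$, the shock is a *rare shock* $\zeta_{jk}$, which equals 1 with probability $p$.

In all other periods, $\xi_t=0$. For $j<m$ and $1\le k<n_j$, define

$$\gamma_{jk}=\max_{i'}\,[a_j(k,i')-a_j(k-1,i')],\qquad u_{jk}(i')=a_j(k-1,i')-a_j(k,i')+\gamma_{jk}.$$

Then $|\gamma_{jk}|\le1$, $0\le u_{jk}\le2$, and $u_{jk}(i')=0$ for some $i'$. Next, define

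$$\varphi_j(i)=c_j(i)+\Big[a_{j-1}(n_{j-1}-1,i)+\sum_k\frac{\zeta_{j-1,k}}{p}\,u_{j-1,k}(i)\Big]-\sum_{k>i}\gamma_{jk},$$

where the bracket is omitted for $j=1$ and the last sum is omitted for $j=m$. We have $|\varphi_j(i)|\le2+2n/p+n\le M$. Finally, the price is

$$
\alpha_t=\frac h2+\frac{\psi_t}{L}+\frac{h\,\xi_t}{4T},\qquad
\psi_t=\begin{cases}\varphi_j(i)-B,&t=t_j(i),\\0,&t\text{ is in no window.}\end{cases}\tag{3}
$$

Since $|\psi_t|/L\le2B/L=h/4$, we have $0\le\alpha_t\le h$. If the game is affine, (3) is a moving average. It can be computed in polynomial time, and all its numerators and denominators are polynomial in $T$. Note also that $\psi_t$ depends only on shocks before period $t$. The prices therefore reveal the shocks, and the planner needs no other source of information.

**Proposition 2** *Let $C^*=hLT-mB$. The instance above satisfies*

$$C^*+\min_i\nu(i)\ \le\ \mathrm{OPT}\ \le\ C^*+\min_i\nu(i)+0.03\ \le\ T^2/800.\tag{4}$$

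*In addition, if $\nu(v)=0$ and $\nu(1-v)\ge1/2$ for some $v\in\{0,1\}$, then $Q(L+v)=\mathrm{OPT}$ and*

$$Q(x)\ge\mathrm{OPT}+0.47\min\{1,|x-L-v|\}\qquad\text{for all }x\ge0.\tag{5}$$

*Proof* A *schedule* is a random sequence of nodes $(i_1,\dots,i_m)$ such that $i_1$ is deterministic and each event $\{i_j=i,\ i_{j+1}=i'\}$ belongs to $\mathcal F_{t_j(i)}$. A normal policy is *regular* in a scenario if it produces in period 1, exactly once in each window, and nowhere else. We prove the proposition through two claims.

**Claim 1** The minimum of $E\sum_j\varphi_j(i_j)$ over schedules with $i_1=i$ lies in $[\nu(i),\ \nu(i)+0.01]$.

**Claim 2** Fix a normal policy $X$ and a scenario. If $X$ is regular and produces in the periods $t_j(i_j)$, then

$$0\le C(X)-C^*-\sum_j\varphi_j(i_j)\le0.02.$$

Otherwise, $C(X)\ge C^*+mM+1$.

*Proof of Claim 1.* By telescoping,

$$a_j(n_j-1,i')+\sum_{k>i}\big(u_{jk}(i')-\gamma_{jk}\big)=a_j(i,i').$$

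Hence $\sum_j\varphi_j(i_j)$ equals the payment in the routing game plus

$$\sum_{j<m}\sum_{k\le i_j}\frac{\zeta_{jk}}p\,u_{jk}(i_{j+1})\ +\ \sum_{j<m}\sum_{k>i_j}\Big(\frac{\zeta_{jk}}p-1\Big)u_{jk}(i_{j+1}).\tag{6}$$

The first term of (6) is nonnegative. The second has mean zero, because $\zeta_{jk}$ is independent of $\mathcal F_{t_j(i)}$ for $k>i$. If we fix all rare shocks, then $i_{j+1}$ is a function of $\omega_1,\dots,\omega_j$, so the schedule becomes a strategy for the traveler. This proves the lower bound.

For the upper bound, let $(i^*_j)$ be an optimal strategy starting at $i$. In period $t_j(i_j)$, choose $i_{j+1}=i^*_{j+1}$ if $\zeta_{jk}=0$ for all $k\le i_j$. Otherwise, take the least $k$ with $\zeta_{jk}=1$ and choose $i_{j+1}$ with $u_{jk}(i_{j+1})=0$.

A rare shock occurs somewhere with probability at most $mnp$, and the payment never exceeds $2m$. The expected payment is therefore at most $\nu(i)+2m^2np$. If $N$ rare shocks occur in window $j$, this window contributes at most $(2/p)(N-1)^+\le(2/p)\binom N2$ to the first term of (6). The mean of this contribution is at most $n^2p$. The total excess is at most $3m^2n^2p=0.01$, and Claim 1 holds.

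*Proof of Claim 2.* For a lot of size $\lambda$, the setup cost, the holding cost, and the base price $h/2$ add up to

$$\frac{hL^2}2+\frac{h\lambda(\lambda-1)}2+\frac{h\lambda}2=hL\lambda+\frac h2(\lambda-L)^2.$$

Since $\lambda-L$ is an integer, we also have $|\psi_t\lambda/L-\psi_t|\le(h/4)(\lambda-L)^2$. Let $S$ be the sum of $(\lambda-L)^2$ over all lots, and let $\Psi$ be the sum of $\psi_t$ over all production periods. The lot sizes add up to $T$, so

$$\Psi+hS/4\ \le\ C(X)-hLT\ \le\ \Psi+hS+h/4.\tag{7}$$

We distinguish three cases.

*Case 1: $X$ is regular.* Then $S\le(m+1)n^2$ and $\Psi=\sum_j\varphi_j(i_j)-mB$. The assertion follows from (7).

*Case 2: some lot has size at most $3L/4$.* Then $hS/4\ge hL^2/64=BL/8\ge2Bmn$, while $\Psi\ge-2Bmn$. Thus $C(X)\ge hLT=C^*+mB\ge C^*+mM+1$.

*Case 3: $X$ is not regular and every lot exceeds $3L/4$.* Each window contains at most one production period. Suppose that each contains exactly one. Consecutive members of $1,t_1(i_1),\dots,t_m(i_m),T+1$ differ by less than $3L/2$, so no further production period fits between them. Then $X$ is regular, a contradiction. Hence some window is unused and $\Psi\ge-(m-1)B-mM$. By (7), $C(X)\ge C^*+B-mM=C^*+mM+1$. Therefore, Claim 2 holds.

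Now we combine the claims. Every schedule defines a normal policy that is regular in all scenarios and has first lot size $L+i_1$. This gives the middle inequality of (4). The last inequality follows from $\nu(i)\le2m-1$ and $h\le1/800$.

Conversely, take a normal policy with first lot size $L+i_1$, where $i_1\in\{0,1\}$. As long as its lot in period $t_j(i_j)$ makes some $t_{j+1}(i')$ the next production period, put $i_{j+1}=i'$. At the first failure, set all remaining nodes to 0. This is a schedule, because each lot size is known when the lot is produced. By Claim 2 and $|\varphi_j|\le M$, we have $C(X)\ge C^*+\sum_j\varphi_j(i_j)$ in every scenario. By Claim 1, the expected cost is at least $C^*+\nu(i_1)$.

A normal policy with any other first lot size is never regular. It costs at least $C^*+mM+1$, which exceeds $C^*+\nu(i)$ for both $i$. Together with Proposition 1, this proves (4).

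For (5), every normal policy with first lot size different from $L+v$ has expected cost at least $C^*+1/2\ge\mathrm{OPT}+0.47$. Applied to a policy with $X_1=x$, Proposition 1 produces such a normal policy with probability $\min\{1,|x-L-v|\}$. All other outcomes cost at least $\mathrm{OPT}$. This proves (5). Since the optimum is attained, $Q(L+v)=\mathrm{OPT}$. □

## 4 Computational complexity and scenario lower bounds

We apply the reduction to two families of games. Let $\mathbb F$ be a finite field of characteristic two. We let $\mathcal P_R$ be the set of polynomials $f\in\mathbb F[y_1,\dots,y_R]$ of degree at most two in each variable for which

$$v(f):=\sum_{y\in\{0,1\}^R}f(y)$$

belongs to $\{0,1\}$. We say that a game *encodes* a bit $v$ if $c_1\equiv0$, $\nu(v)=0$, and $\nu(1-v)\ge1/2$.

**Proposition 3**

(a) *From a quantified Boolean formula, one can construct in polynomial time an affine routing game that encodes its truth value.*

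(b) *For each $R$, there are a field $\mathbb F$ and games indexed by $f\in\mathcal P_R$, with $m$ and $n$ polynomial in $R$, such that game $f$ encodes $v(f)$. These games differ only in $c_m$. The cost $c_m$ depends on $f$ only through one value $f(r)$, where $r\in\mathbb F^R$ is a fixed function of the bits $\omega_j$.*

*Proof* The nodes of a layer are the memory contents of a verifier in a sum-check protocol, and the traveler acts as the prover. The construction is given in the Appendix. □

**Theorem 1** *For price-only instances with moving-average prices, it is PSPACE-complete to decide whether $\mathrm{OPT}$ is at most a given rational number. Even if all numerators and denominators in the input are bounded by a polynomial in $T$, it is PSPACE-hard*

(a) *to approximate $\mathrm{OPT}$ within a factor $1+T^{-2}$, and*

(b) *to find a first lot size $x$ with $Q(x)\le(1+T^{-2})\mathrm{OPT}$.*

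*Proof* By Proposition 1, we may restrict $X_t$ to $\{0,\dots,T\}$. Evaluate the dynamic programming recursion on the states $(\xi_1,\dots,\xi_t,X_{t-1})$ depth first. The recursion has depth $T$, and the product of all input denominators is a common denominator for its values. Hence the problem is in PSPACE.

Deciding a quantified Boolean formula is PSPACE-complete (Stockmeyer and Meyer 1973). Let $v$ be its truth value, and apply Proposition 2 to the game of Proposition 3(a). By (4), a relative error of $T^{-2}$ is an absolute error of at most $1/800$. By (5), any $x$ as in (b) satisfies $|x-L-v|<1/2$, and so determines $v$.

For (a) and the decision problem, change $c_1(0)$ to 1. Then $\min_i\nu(i)=0$ if $v=1$, and $\min_i\nu(i)\ge1/2$ if $v=0$. By (4), $\mathrm{OPT}\le C^*+0.03$ in the first case and $\mathrm{OPT}\ge C^*+0.5$ in the second. □

Zhou and Guan (2013) measured the benefit of their model by the value of the stochastic solution. In our setting, let $\bar x$ be the first lot size in an optimal normal plan for the deterministic prices $E\alpha_t$, as returned by the Wagner-Whitin algorithm. Put $\mathrm{VSS}=Q(\bar x)-\mathrm{OPT}$.

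**Corollary 1** *Unless P = PSPACE, no polynomial-time algorithm approximates $\mathrm{VSS}$ within any finite factor on price-only instances with moving-average prices.*

*Proof* Take the instance used for Theorem 1(b). Claim 2 uses only the bounds $|\varphi_j|\le M$ and $0\le\xi_t\le1$, so it also holds for the mean prices. Hence $\bar x\in\{L,L+1\}$. By Proposition 2, $\mathrm{VSS}=0$ exactly when $\bar x=L+v$. Since $\bar x$ is computable in polynomial time, testing whether $\mathrm{VSS}=0$ determines $v$. □

Next, we allow unlimited computation and count only information. The algorithm knows the tree, its probabilities, and $\beta,h,b$. It may *inspect* any scenario, which reveals all prices in that scenario, and it may choose the scenarios adaptively. Sampling a continuation from a node is a special case of inspection. Here the prices are not restricted to moving averages, whose coefficients could be read from $T$ scenarios.

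**Theorem 2** *There is a constant $c>0$ such that, for infinitely many $T$, there is a family of $T$-period price-only instances with the following property. The instances differ only in their prices. Every randomized algorithm that inspects fewer than $2^{T^c}$ scenarios fails on some instance, with probability at least $1/2$, to return an $x$ with $Q(x)\le(1+T^{-2})\mathrm{OPT}$. The same statement holds for approximating $\mathrm{OPT}$ within a factor $1+T^{-2}$.*

*Proof* Apply Proposition 2 to the games of Proposition 3(b). Since $T$ is polynomial in $R$, we have $T^c\le R$ for some constant $c>0$ and all $R\ge2$. Each inspection can be answered with one evaluation of $f$. Choose $f$ uniformly from $\mathcal P_R$ and fix the random bits of the algorithm.

Consider any possible run, with a set $A$ of fewer than $2^R$ evaluation points. The multilinear polynomials form a space of dimension $2^R$, so some nonzero multilinear $q$ vanishes on $A$. There is a point $z\in\{0,1\}^R$ with $q(z)\ne0$. Let $\chi_z$ be the multilinear polynomial that equals 1 at $z$ and 0 at all other Boolean points.

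The polynomial $g=q\chi_z/q(z)$ has degree at most two in each variable, vanishes on $A$, and satisfies $v(g)=1$. The bijection $f\mapsto f+g$ therefore preserves the run and flips $v(f)$. Thus $v(f)$ is a fair bit conditional on the run.

It follows that $|x-L-v(f)|\ge1/2$ with probability at least $1/2$. By (4) and (5), the algorithm then fails. Averaging gives a fixed $f$ on which it fails with probability at least $1/2$. For the optimal value, change $c_1(0)$ to 1 as in the proof of Theorem 1. □

## 5 An approximation scheme

In this section, we show that the lower bounds do not persist at fixed accuracy. Demands are arbitrary but deterministic, and all four costs may be random. A *simulator* returns an independent random continuation of the scenario from a given node, together with its costs.

**Theorem 3** *Suppose that (2) holds and that $\beta_t$, $\alpha_tD_T$, $h_tD_T$, and $b_tD_T$ are at most a known $\Lambda\ge1$. For $0<\varepsilon\le1/2$, there is a randomized policy of expected cost at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon$ that can be executed with*

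$$\exp\big(O(\varepsilon^{-2}\log^7(T\Lambda/\varepsilon))\big)$$

*simulator calls and arithmetic operations.*

Condition (1) is not needed. The instances of Sect. 4 satisfy the hypotheses with $\Lambda=T^3$, and they have $\mathrm{OPT}\ge1$.

We first charge the costs to individual demands. Let $\mathcal U=\{u:d_u>0\}$, which we may assume is nonempty. An *interval* is a set of consecutive members of $\mathcal U$. Add a period $T+1$ with $\mathcal F_{T+1}=\mathcal F_T$ to receive unmet demand. For an interval $I$, define

$$G_t(I)=\sum_{u\in I}\Big[\frac1{|\mathcal U|}+d_u\Big(\alpha_t+E_t\sum_{r=t}^{u-1}h_r+\sum_{r=u}^{t-1}b_r\Big)\Big].$$

With $\Delta=4T\Lambda$, every nonempty $I$ satisfies $G_t(I)\ge1/T$ and $\beta_t+G_t(I)\le\Delta$.

An *assignment* of $I$ from period $t$ consists of stopping times $\tau_u\in[t,T+1]$ for $u\in I$. Its cost is $\sum_uG_{\tau_u}(\{u\})$ plus the sum of $\beta_r$ over the distinct periods $r$ that it uses. It is *ordered* if $\tau_u$ is nondecreasing in $u$. We let $V_t(I)$ be the least conditional expected cost of an ordered assignment.

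Any assignment of $\mathcal U$ gives the policy $X_t=\sum_{\tau_u\le t}d_u$, for which

$$(X_t-D_t)^+\le\sum_{u>t,\ \tau_u\le t}d_u,\qquad (D_t-X_t)^+\le\sum_{u\le t,\ \tau_u>t}d_u.$$

The expected cost of this policy is therefore at most that of the assignment minus 1. Conversely, take the optimal policy of Proposition 1(a). Let $\tau_u$ be the first period with $X_t\ge D_u$, or $T+1$ if there is none. This assignment is ordered and both inequalities are tight. Hence $V_1(\mathcal U)=\mathrm{OPT}+1$.

Now we approximate $V$ by a shallow recursion. For an adapted process $Z$, let $(\mathcal SZ)_t$ be the minimum of $E_tZ_\tau$ over stopping times $\tau\in[t,T+1]$. Put $W^k_t(\emptyset)=0$. For nonempty $I$, put $W^0_t(I)=\beta_t+G_t(I)$, and for $k\ge1$ put $W^k(I)=\mathcal SZ^k(I)$. Here $Z^k_t(I)$ is the smallest of the following values:

1. *Order.* The value $\beta_t+G_t(J)+W^{k-1}_t(I\setminus J)$, for a nonempty initial segment $J$ of $I$.
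2. *Split.* If $|I|\ge2$, the value $W^{k-1}_t(I')+W^{k-1}_t(I'')$, where $I'$ contains the first $\lceil|I|/2\rceil$ members of $I$ and $I''=I\setminus I'$.

**Proposition 4** *Suppose that (2) holds, $0<\delta<1$, and $|I|\le2^j$ for an integer $j\ge0$. Then $W^k_t(I)\le\rho(k,j)V_t(I)$, where*

$$\rho(k,j)=(1+\delta)^j\big(1+T\Delta(1-\delta)^{k-j}\big).$$

*Proof* We use induction on $k$ and may assume that $I$ is nonempty. For $k=0$, we have $W^0_t(I)\le\Delta\le T\Delta V_t(I)$. For $k\ge1$ and $|I|=1$, we have $W^k_t(I)=V_t(I)$. Otherwise, fix a node in period $t$ and an optimal ordered assignment. Write $V=V_t(I)$, and let $\tau$ be the first period that the assignment uses.

*Case 1: $E_t\beta_\tau\le\delta V$.* Restrict the assignment to $I'$ and to $I''$. The two restrictions can share a setup only in period $\sigma=\tau_{\max I'}\ge\tau$. By (2) and optional stopping, $E_t\beta_\sigma\le E_t\beta_\tau$. Thus $V_t(I')+V_t(I'')\le(1+\delta)V$. Splitting at once gives

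$$W^k_t(I)\le\rho(k-1,j-1)(1+\delta)V=\rho(k,j)V.$$

*Case 2: $E_t\beta_\tau>\delta V$.* The set $J=\{u:\tau_u=\tau\}$ is an initial segment and is known in period $\tau$. Put $c=E_t[\beta_\tau+G_\tau(J)]$, so that $c>\delta V$. The other demands use later setups, so $E_tV_\tau(I\setminus J)\le V-c$. Ordering $J$ in period $\tau$ gives

$$W^k_t(I)\le c+\rho(k-1,j)(V-c)\le\big[\delta+(1-\delta)\rho(k-1,j)\big]V\le\rho(k,j)V.\qquad\square$$

To evaluate $\mathcal S$, we follow the idea of Chen and Goldberg (2018) of repeatedly subtracting the expected hindsight optimum. We apply it at every node and cap the residual stopping cost.

**Proposition 5** *Let $0\le Z\le\Delta$ be adapted. Put $\Delta_q=(3/4)^q\Delta$, $Y^0=0$, and*

$$Y^{q+1}_t=Y^q_t+E_t\min_{s\ge t}\Big\{\sum_{r=t}^{s-1}(E_rY^q_{r+1}-Y^q_r)+\min\{Z_s-Y^q_s,\Delta_q\}\Big\}.\tag{8}$$

*Then $Y^q$ is a nonnegative submartingale and $0\le\mathcal SZ-Y^q\le\Delta_q$.*

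*Proof* The case $q=0$ is clear. Assume the statement for $q$. Put $e_r=E_rY^q_{r+1}-Y^q_r\ge0$, $z_s=\min\{Z_s-Y^q_s,\Delta_q\}\ge0$, and $A=\mathcal SZ-Y^q$. Since $A\le\Delta_q$, the Bellman equation for $\mathcal SZ$ gives

$$A_t=\min\{z_t,\ e_t+E_tA_{t+1}\},\qquad A_{T+1}=z_{T+1}.$$

Thus $A$ is the value of a stopping problem with running costs $e$ and stopping costs $z$.

Let $U_t$ be the outer minimum in (8), and let $H_t=E_tU_t$. Then $0\le H_t\le z_t$ and $H_t\le e_t+E_tH_{t+1}$. Hence $Y^{q+1}=Y^q+H$ is a nonnegative submartingale below $Z$, and therefore below $\mathcal SZ$.

Consider stopping at the first $s\ge t$ for which $s=T+1$, or $z_s\le\Delta_q/2$, or $\sum_{r=t}^se_r>\Delta_q/2$. If $U_t\le\Delta_q/2$, this rule stops no later than a minimizer in (8), and its stopping cost is at most $\Delta_q/2$. It then pays at most $U_t+\Delta_q/2$. If $U_t>\Delta_q/2$, it pays at most $\Delta_q/2+\Delta_q\le\Delta_q/2+2U_t$. Hence $A_t\le\Delta_q/2+2H_t$. Averaging this with $A_t\le\Delta_q$ gives $A_t-H_t\le\Delta_{q+1}$. □

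*Proof of Theorem 3* Choose

$$j=\lceil\log_2T\rceil,\qquad\delta=\frac{\varepsilon}{10j},\qquad k=j+\Big\lceil\frac1\delta\ln\frac{10T\Delta}{\varepsilon}\Big\rceil,\qquad\eta=\frac{\varepsilon}{12T^2(T+2)(kT+1)}.$$

By Proposition 4,

$$W^k_1(\mathcal U)\le e^{\varepsilon/5}(\mathrm{OPT}+1)\le(1+\varepsilon/2)(\mathrm{OPT}+1).\tag{9}$$

*Step 1: truncation.* Replace each use of $\mathcal S$ by $q$ iterations of (8), where $q$ is least with $\Delta_q\le\eta$. The processes $Z$ remain in $[0,\Delta]$, and $\mathcal S$ is nonexpansive in the maximum norm. By induction, $W^{k'}_t(I)$ changes by at most $k'|I|\eta$ for each $k'\le k$.

*Step 2: sampling.* Write $\theta=\log(T\Lambda/\varepsilon)$. The truncated recursion has depth $K=O(kq)=O(\varepsilon^{-1}\theta^3)$. Each of its quantities is the conditional expectation of an expression built by additions, subtractions, and minima. The inputs are data of the scenario and lower-level quantities at nodes of the scenario. For some $P=\mathrm{poly}(T,\Lambda)$, each expression has at most $P$ inputs, counted with repetition, and its exact absolute value is at most $P$.

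Estimate each quantity from $N$ sampled continuations, and estimate its inputs recursively with fresh samples. Let $\epsilon_i$ be the largest root mean square error at depth $i$, over all nodes. Then $\epsilon_0=0$ and $\epsilon_i\le P\epsilon_{i-1}+P/\sqrt N$. Hence $N=\lceil(2P)^{2K}\eta^{-2}\rceil$ gives error at most $\eta$. The work is $(NP)^{O(K)}=\exp(O(\varepsilon^{-2}\theta^7))$.

*Step 3: execution.* Maintain tasks $(k',I)$ with disjoint nonempty intervals, starting from $(k,\mathcal U)$. A task with $k'=0$ orders $I$ at once. Any other task estimates the values of its order and split options. If $t\le T$, it also estimates the value $E_tW^{k'}_{t+1}(I)$ of waiting. It takes the option with the smallest estimate. Any new tasks have index $k'-1$ and are processed in the same period.

There are at most $T+2$ options, and their exact minimum is $W^{k'}_t(I)$. By Steps 1 and 2, each estimate has mean absolute error at most $(kT+1)\eta$. Charge $\beta_t+G_t(J)$ for each order $J$. One decision increases the expected sum of the past charges and the $W$-values of all tasks by at most $2(T+2)(kT+1)\eta$.

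There are at most $T$ orders, $T$ splits, and $T^2$ waits. The expected total charge is therefore at most $W^k_1(\mathcal U)+\varepsilon/2$. The charges cover the cost of the resulting assignment. Subtracting 1 and using (9) proves the theorem. □

## 6 Conclusion

We have shown that deterministic demand and Wagner-Whitin costs do not remove the difficulty of multi-stage lot-sizing. A single moving-average price makes the problem PSPACE-complete. For general prices, relative accuracy $\varepsilon=T^{-2}$ can require $2^{(1/\varepsilon)^{\Omega(1)}}$ scenarios. Under condition (2) and with polynomially bounded costs, $2^{\mathrm{poly}(1/\varepsilon,\log T)}$ scenarios suffice for cost $(1+\varepsilon)\mathrm{OPT}+\varepsilon$.

These are worst-case results. The exponent in Theorem 2 is small, and the scheme of Theorem 3 is not intended for computation. Our proofs leave open the correct exponents, whether polynomial time suffices at fixed accuracy under (2), and whether (2) can be dropped from Theorem 3.

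## Appendix: Proof of Proposition 3

We use the sum-check protocol of Lund et al. (1992), in the form given by Shen (1992) for quantified formulas. That a verifier with logarithmic memory suffices when it may reread its random bits goes back to Shamir (1992). We give the details needed here.

A *chain* is a sequence of polynomials $P_0,\dots,P_R\in\mathbb F[y_1,\dots,y_e]$, each of degree at most three in every variable, such that $P_0$ is a constant $v\in\{0,1\}$ and

$$P_{k-1}=\Gamma_k\big(y_{s(k)},\ P_k|_{y_{s(k)}=0},\ P_k|_{y_{s(k)}=1}\big),\qquad 1\le k\le R.\tag{10}$$

Here $s(k)$ is the index of a variable, and $\Gamma_k(y,w_0,w_1)$ is one of

$$w_0w_1\ \ (\forall),\qquad1-(1-w_0)(1-w_1)\ \ (\exists),\qquad(1-y)w_0+yw_1\ \ (\text{linearize}),\qquad w_0+w_1\ \ (\text{sum}).$$

We take $|\mathbb F|=2^\kappa$ with $6R\le2^\kappa<12R$. This field can be constructed in time polynomial in $R$.

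*Step 1: the chain for part (a).* We may assume that the formula is in prenex form with a conjunctive normal form matrix. Replace the occurrences of each variable $y$ by new variables $y^1,\dots,y^l$, quantified existentially and innermost. Add the clauses of the implication cycle $y\to y^1\to\dots\to y^l\to y$. The truth value is unchanged, and every variable now occurs at most three times. Rename the variables $y_1,\dots,y_e$ in the order of their quantifiers.

Represent each literal by $y_i$ or $1-y_i$, and put

$$P_R=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals }\ell\text{ of the clause}}(1-\ell)\Big).$$

For $i=e,\dots,1$, linearize $y_1,\dots,y_i$ in turn, and then apply the quantifier of $y_i$. Linearization preserves the values at Boolean points and does not raise the degree in any other variable. Each quantifier acts on a multilinear polynomial and gives degree at most two in each variable. We obtain a chain with $R=O(e^2)$ in which $P_0$ is the truth value.

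*Step 2: the chain for part (b).* Take $e=R$, $P_R=f$, and $s(k)=k$, with the sum operation for every $k$. Then $P_0=v(f)$.

*Step 3: the protocol.* Let $r_1,\dots,r_R$ be independent uniform elements of $\mathbb F$. Put $z^0=0\in\mathbb F^e$, and obtain $z^k$ from $z^{k-1}$ by replacing coordinate $s(k)$ with $r_k$. Each coordinate of $z^k$ is either zero or one of $r_1,\dots,r_k$, and which one it is does not depend on the outcomes.

The protocol starts with $w=i_1$. Round $k$ has three parts:

1. The traveler writes down the coefficients of a univariate polynomial $g_k$ of degree at most three.
2. The equation $\Gamma_k(z^{k-1}_{s(k)},g_k(0),g_k(1))=w$ is tested.
3. The element $r_k$ is read, and $w$ is replaced by $g_k(r_k)$.

After round $R$, the equation $w=P_R(z^R)$ is tested.

*Step 4: the game.* We run the protocol as a fixed list of polynomially many instructions. It uses a constant number of field registers and one bit register, and it rereads earlier $r_k$ whenever they are needed. After the first layer, the nodes of a layer are all possible register contents, so $n=|\mathbb F|^{O(1)}$. We put $a_j(i,i')=0$ exactly when instruction $j$ permits the change from $i$ to $i'$. A failed test permits no transition.

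To read a revealed bit $\omega_l$, the traveler writes an arbitrary value into the bit register. The cost of the node reached is $\omega_l$ if this value is 0, and $1-\omega_l$ if it is 1. A field element is read by $\kappa$ such instructions, each followed by a shift into a field register.

If $g_k$ first appears in the node of layer $j$, we let $r_k$ consist of the bits $\omega_j,\dots,\omega_{j+\kappa-1}$, and we insert $\kappa$ idle instructions before reading them. Since $i_j$ depends only on earlier bits, $r_k$ is uniform conditional on $g_k$ and $z^{k-1}$.

In part (a), the program computes $P_R(z^R)$ clause by clause, reading the value of each literal and keeping two partial products. The game is affine and can be written down in polynomial time. In part (b), the last test is the node cost $c_m(i)=\mathbf 1\{w\ne f(r_1,\dots,r_R)\}$, where $w$ is the register value in node $i$. All unspecified node costs are zero. In both games, the payment is zero exactly when every instruction is executed correctly and every test is passed. Otherwise it is at least 1.

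*Step 5: the values.* Let $g^*_k$ be the polynomial obtained from $P_k$ by fixing all variables except $y_{s(k)}$ at their values in $z^{k-1}$. By (10),

$$\Gamma_k\big(z^{k-1}_{s(k)},g^*_k(0),g^*_k(1)\big)=P_{k-1}(z^{k-1}),\qquad g^*_k(r_k)=P_k(z^k).$$

If $i_1=v$, the traveler writes $g_k=g^*_k$ in each round and pays nothing. Hence $\nu(v)=0$.

Now let $i_1=1-v$ and fix any strategy. Call round $k$ *lucky* if $g_k\ne g^*_k$ but $g_k(r_k)=g^*_k(r_k)$. This has probability at most $3/|\mathbb F|$, so with probability at least $1/2$ no round is lucky.

Suppose that no round is lucky and the payment is zero. Initially, $w\ne P_0$. If $w\ne P_{k-1}(z^{k-1})$ before round $k$, then the test forces $g_k\ne g^*_k$, and so $w\ne P_k(z^k)$ after the round. By induction, the last test fails, which is a contradiction. Therefore $\nu(1-v)\ge1/2$. □
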